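# A Normal Law for Entropy Estimation on a Nearly Sorted Alphabet

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately a countably infinite alphabet must be sorted by probability for Shannon's entropy to have a $\sqrt n$-asymptotically normal estimator from an iid sample. Suppose that the $k$th letter has rank within $w(k)$ of $k$, where $w$ is nondecreasing. An estimator obeying the normal law under every such distribution whose log-probability has finite variance exists if and only if $w(k)=O(\sqrt k\,\ln^{5/2}k)$. The estimator constructed does not depend on $w$. With no assumption on the ranks, it also obeys the normal law whenever the $k$th listed letter has probability $o(k^{-2}\ln^3k)$, and for no estimator can this $o$ be replaced by $O$.**

***Index Terms*—Entropy, asymptotic normality, countable alphabet, rank error, heavy tails.**

## I. Introduction

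Consider an iid sample $X_1,\cdots,X_n$ from a countably infinite alphabet whose letters are listed in a fixed, known order and identified with $k=1,2,\cdots$. Letter $k$ has probability $p_k>0$. Put $P_X=p_{X_1}$ and

$$H=E(-\ln P_X),\qquad \sigma^2=Var(-\ln P_X).$$

An estimator $T_n$ is said to obey the *normal law* under $\{p_k\}$ if

$$\sqrt n\,(T_n-H)/\sigma\xrightarrow{D}N(0,1).$$

This statement is meaningful whenever $E(\ln P_X)^2<\infty$.

When the order of the list is ignored, the known normal laws need much thinner tails. Zhang and Zhang (2012) proved one for the plug-in estimator under a condition that admits $p_k\asymp k^{-2}\ln^{-2}k$ but not $p_k\asymp k^{-2}\ln^{-1}k$. See Zhang (2013) and Chen *et al.* (2018) for bias-corrected estimators, and Yu and Miao (2026) for Berry–Esseen bounds. The weakest published tail condition appears to be that of Mesner (2025), whose harmonic estimator obeys the normal law if the sorted probabilities are $o(k^{-2})$. For heavier power tails the plug-in converges more slowly than $n^{-1/2}$. See Antos and Kontoyiannis (2001).

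When an exact order is known, shape-restricted methods apply. Jankowski (2014) proved a normal law for the entropy of the Grenander estimator of a bounded decreasing density with bounded support. Mukherjee and Sen (2019) allowed unbounded support, but for functionals smoother than entropy. Shamir (2007) showed that monotonicity greatly reduces coding redundancy. Inexact side information was studied by Eden *et al.* (2021), who estimated the size of a finite support when each probability is known up to a constant factor.

The condition of Zhang and Zhang (2012) refers to the order of the letters, although their estimator does not use it. They also left open whether any estimator is normal under thicker tails. Together these points suggest a question: *how well must the list be sorted for the normal law to be attainable whenever $\sigma^2<\infty$?* The list might, for instance, be a vocabulary ordered by its frequencies in another corpus. This paper shows that rank errors of order $\sqrt k\,\ln^{5/2}k$ can be tolerated and larger ones cannot. It also gives the exact trade-off between a regular bound on the rank errors and a bound on the tail.

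## II. Main Results

For $t>0$ let $a(t)$ be the first letter with $p_k\le t$, and let $b(t)$ be the last letter with $p_k>t$, or $0$ if there is none. Then

$$W(t)=b(t)-a(t)+1\ge0$$

is the length of the stretch of the list on which the probabilities cross the level $t$. It vanishes identically if $\{p_k\}$ is nonincreasing.

**Theorem 1.** *There is an estimator $\tilde H_n$ with the following property. If $E(\ln P_X)^2<\infty$ and*

$$t\,W(t)^2=o\big(\ln^3(1/t)\big)\quad\text{as }t\to0,\tag{1}$$

*then $\tilde H_n=-n^{-1}\sum_{i=1}^n\ln p_{X_i}+o_p(n^{-1/2})$. In particular $\tilde H_n$ obeys the normal law.*

Let $w(k)\ge1$ be nondecreasing. Call $\{p_k\}$ *$w$-sorted* if there is a permutation $r$ of the letters such that $p_j\ge p_k$ whenever $r(j)<r(k)$, and $|r(k)-k|\le w(k)$ for all $k$.

**Theorem 2.** *Let $\mathscr P_w$ be the class of $w$-sorted distributions with $E(\ln P_X)^2<\infty$. If*

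$$w(k)=O\big(\sqrt k\,\ln^{5/2}k\big),$$

*then $\tilde H_n$ obeys the normal law throughout $\mathscr P_w$. Otherwise, for every estimator $T_n$ there is a distribution in $\mathscr P_w$ under which $\sqrt n(T_n-H)$ is not bounded in probability.*

**Theorem 3.** *Suppose that $w(k)=O(k)$ and $w(2k)=O(w(k))$. Let $q_k>0$ decrease to zero with $\sum_kq_k\ln^2q_k<\infty$, and let $\mathscr P_{w,q}$ be the class of $w$-sorted distributions with $p_k=O(q_k)$. If*

$$w(k)^2q_k=o(\ln^3k),$$

*then $\tilde H_n$ obeys the normal law throughout $\mathscr P_{w,q}$. Otherwise, for every estimator $T_n$ there is a distribution in $\mathscr P_{w,q}$ under which $\sqrt n(T_n-H)$ does not converge in distribution.*

The estimator starts from the digamma estimator discussed by Grassberger (2003) and adds two corrections. The first pools neighboring letters, in the spirit of Kozachenko and Leonenko (1987). The second accounts for unequal probabilities within a pool. It fits probabilities to the histogram of the counts, as in Valiant and Valiant (2011) and Han, Jiao and Weissman (2018), and keeps the least irregular fit, a device found in Donoho (1988).

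For large $n$ let

$$L=\ln n,\qquad \nu=n-n^{2/3},\qquad m=2^J\in[n^{2/5},2n^{2/5}),\qquad\eta=L/\sqrt m,$$

with $J$ an integer. Let $M$ be Poisson with mean $\nu$, independent of the infinite sequence $X_1,X_2,\cdots$, so that $P(1\le M\le n)\to1$. The counts $y_k$ of the letters among $X_1,\cdots,X_M$ are independent Poisson variables with means $\lambda_k=\nu p_k$.

Let $\mathscr D_j$ be the family of blocks $\{i2^j+1,\cdots,(i+1)2^j\}$, $i\ge1$. The block containing letter 1 is thus omitted. Write $y_I$ and $\lambda_I$ for sums over a block $I$. For $\tau\ge1$ put $u_\tau(0)=0$ and $u_\tau(y)=y\int_{1/\tau}^1(1-s)^{y-1}s^{-1}ds$ for $y\geq 1$. The first correction is the finite sum

$$U=\sum_{I\in\mathscr D_J}u_m(y_I)+\sum_{j>J}\sum_{I\in\mathscr D_j}u_2(y_I).$$

Let $E_1(x)=\int_1^\infty e^{-sx}s^{-1}ds$, let $\beta(x)=xE_1(x)$ with $\beta(0)=0$, and let $\kappa(x)=(1-e^{-x/L})^{3/4}$. For $I\in\mathscr D_J$ and a nonnegative vector $\mathbf x=(x_k)_{k\in I}$ with average $\bar x$, put

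$$\Delta(\mathbf x)=\sum_{k\in I}\beta(x_k)-m\beta(\bar x),\qquad R(\mathbf x)=\max_{k\in I}\kappa(x_k)-\min_{k\in I}\kappa(x_k).$$

Say that $\mathbf x$ *fits* the counts in $I$ if

$$\sup_z\Big|\frac1m\sum_{k\in I}\big(1[y_k\le z]-P(\mathrm{Poisson}(x_k)\le z)\big)\Big|\le\eta\quad\text{and}\quad\Big|\sqrt{\bar x}-\sqrt{y_I/m}\Big|\le\eta.\tag{2}$$

The fitting vectors form a compact set. Let $\hat\Delta_I$ be the value of $\Delta$ at a fitting vector that minimizes $R$, chosen by any fixed rule, or $0$ if no vector fits. The second correction $V$ is the sum of $\hat\Delta_I$ over the first $n^2$ blocks of $\mathscr D_J$. With $\psi$ the digamma function and $0\psi(0)=0$, put

$$H_n^*=\ln M+\frac1M\Big(-\sum_ky_k\psi(y_k)+U+V\Big)$$

if $1\le M\le n$, and $H_n^*=0$ otherwise. To remove the randomization, define $\tilde H_n$ as the smallest conditional median of $H_n^*$ given $X_1,\cdots,X_n$.

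Four lemmas lead to Theorem 1. Below, $C$ and $c$ denote positive constants that do not depend on $n$ or on a summation index. We have $\beta'(x)=E_1(x)-e^{-x}$, $\beta''(x)=e^{-x}(1-1/x)$ and $0<E_1(x)<e^{-x}\ln(1+1/x)$. Hence

$$|\beta'(x)|\le Cx^{-1/20}e^{-x/2},\qquad\beta(z)\le\int_0^z|\beta'|\le C\min(1,z^{3/4}).\tag{3}$$

We also use the Poincaré inequality (Last and Penrose (2017), Chapter 18). It states that a square integrable function $G$ of the counts satisfies

$$Var(G)\le\sum_k\lambda_kE(D_kG)^2,\tag{4}$$

where $D_kG$ is the change in $G$ when $y_k$ is increased by one.

**Lemma 1.** *Under the conditions of Theorem 1, $W(t)\le Ct^{-3/5}$, $p_k=o(k^{-1}\ln^{-2}k)$ and $\sum_kp_k\ln^2k<\infty$. Moreover, for $f\ge0$ and any family of blocks $I\in\mathscr D_j$ on which all $\lambda_k\le s^*$,*

$$\sum_I2^j\int_{\min_I\lambda_k}^{\max_I\lambda_k}f(s)\,ds\le\int_0^{s^*}f(s)\big[W(s/\nu)+2^{j+1}\big]ds.\tag{5}$$

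*Proof.* The bound on $W$ follows from (1), since $W$ is bounded on $[t_0,\infty)$ for each $t_0>0$ and vanishes for $t\ge1$. As $t\ln^2t$ increases near zero, dominated convergence gives

$$t\ln^2t\cdot\#\{k:p_k>t\}\to0\quad\text{as }t\to0.\tag{6}$$

Since $b(t)\le\#\{k:p_k>t\}+W(t)$, also $b(t)\,t\ln^2t\to0$. Now $k\le b(p_k/2)$ gives $kp_k\ln^2p_k\to0$. Thus $p_k\le1/k$ for large $k$, and the next two claims follow.

If $\min_I\lambda_k\le s<\max_I\lambda_k$, then the last letter of $I$ is at least $a(s/\nu)$ and its first letter is at most $b(s/\nu)$. Such blocks have total length at most $W(s/\nu)+2^{j+1}$. Integrating over $s$ gives (5). □

**Lemma 2.** *If $E(\ln P_X)^2<\infty$, then*

$$M\ln M-\sum_ky_k\psi(y_k)=-\sum_ky_k\ln p_k-\sum_k\beta(\lambda_k)+o_p(\sqrt n).$$

*Proof.* Let $Z_k=y_k(\ln\lambda_k-\psi(y_k))+y_k-\lambda_k$. For $Y$ Poisson with mean $\lambda$,

$$E[Y\psi(Y)]=\lambda E\psi(Y+1)=\lambda(\ln\lambda+E_1(\lambda)).$$

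So $EZ_k=-\beta(\lambda_k)$, which is summable because $H<\infty$. Also

$$|D_kZ_k|=\big|\ln\lambda_k-\psi(y_k+1)+1[y_k=0]\big|\le\Big|\ln\frac{y_k+1}{\lambda_k}\Big|+\frac2{y_k+1}.$$

From $\ln^2z\le z+z^{-1}-2$ and $E(y_k+1)^{-1}\le1/\lambda_k$ we get $E(D_kZ_k)^2\le C/\lambda_k$, which tends to zero for each $k$. If $\lambda_k\le1$, then also

$$E(D_kZ_k)^2\le C(1+\ln^2\lambda_k)\le C(1+\ln^2p_k).$$

By (4) and dominated convergence, $\sum_kVar(Z_k)=o(n)$. The lemma follows on summing the independent $Z_k$ and using $M\ln M=M\ln\nu+M-\nu+O_p(1)$. □

**Lemma 3.** *Under the conditions of Theorem 1, $U=\sum_{I\in\mathscr D_J}m\beta(\lambda_I/m)+o_p(\sqrt n)$.*

*Proof.* We have

$$|u_\tau(y+1)-u_\tau(y)|=\Big|\int_{1/\tau}^1\Big(\frac{(1-s)^y}{s}-y(1-s)^{y-1}\Big)ds\Big|\le1+\ln\tau.$$

Letter $k$ lies in a block of $\mathscr D_j$ only if $2^j<k$, so $|D_kU|\le C\ln k\cdot1[k>m]$. By Lemma 1, $U$ is square integrable, and (4) gives $Var(U)\le Cn\sum_{k>m}p_k\ln^2k=o(n)$.

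For $Y$ Poisson with mean $x$,

$$Eu_\tau(Y)=x\int_{1/\tau}^1e^{-sx}s^{-1}ds=\tau\beta(x/\tau)-\beta(x).\tag{7}$$

Put $B_j=\sum_{I\in\mathscr D_j}\beta(\lambda_I)$. Since $\beta(x)/x$ decreases, $B_j\le\sum_{k>2^j}\beta(\lambda_k)\to0$ as $j\to\infty$. By (7), level $J$ contributes $\sum_{I\in\mathscr D_J}m\beta(\lambda_I/m)-B_J$ to $EU$. Level $j>J$ contributes $B_{j-1}-B_j+e_j$, where

$$e_j=\sum_{I\in\mathscr D_j}\big[2\beta(\lambda_I/2)-\beta(\lambda_{I'})-\beta(\lambda_{I''})\big]-\beta(\lambda_{I_j}).$$

Here $I'$ and $I''$ are the halves of $I$, and $I_j$ is the first block of $\mathscr D_{j-1}$. The $B_j$ telescope, so it suffices to show that $\sum_{j>J}|e_j|=o(\sqrt n)$.

Let $z_j=2^{j-1}\max_{k>2^{j-1}}\lambda_k$. The numbers $\lambda_I/2$, $\lambda_{I'}$ and $\lambda_{I''}$ all lie between $2^{j-1}\min_I\lambda_k$ and $2^{j-1}\max_I\lambda_k$. Applying (5) with $f(s)=|\beta'(2^{j-1}s)|$, and then (3), gives

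$$\begin{aligned}|e_j|&\le\int_0^{z_j}|\beta'(x)|\big[2^{1-j}W(2^{1-j}x/\nu)+5\big]dx\\&\le Cn^{3/5}2^{-2j/5}+C\min(1,z_j^{3/4}).\end{aligned}\tag{8}$$

The first terms sum over $j>J$ to $O(n^{11/25})$. By Lemma 1 there are $\varepsilon_n\to0$ such that $z_j\le n\varepsilon_n/j^2$ for all $j>J$. The second terms therefore sum to at most

$$C\int_0^\infty\min\big(1,(n\varepsilon_n/x^2)^{3/4}\big)dx=3C\sqrt{n\varepsilon_n}.\qquad\square$$

The next lemma is the key step. Its bound has no additive noise term, so the many nearly flat blocks contribute little error in total. Polynomial approximation was applied to entropy by Jiao *et al.* (2015) and Wu and Yang (2016). We use it through the following consequence of Theorems 2.1.1 and 7.2.1 of Ditzian and Totik (1987). If $F$ is continuous on $[v_0,v_1]$ and twice continuously differentiable inside, then for each $d\ge3$ some polynomial $Q$ of degree at most $d$ satisfies

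$$\max_{[v_0,v_1]}|F-Q|\le Cd^{-2}\sup_{v_0<v<v_1}(v-v_0)(v_1-v)|F''(v)|,\tag{9}$$

with $C$ absolute.

**Lemma 4.** *There are absolute constants $C$ and $n_0$ such that, if $n\ge n_0$ and $\mathbf x,\mathbf x'$ fit the same counts, then*

$$|\Delta(\mathbf x)-\Delta(\mathbf x')|\le Cm\rho/L,\qquad\text{where }\rho=\max(R(\mathbf x),R(\mathbf x')).$$

*Proof.* We first treat the cases in which each term is small. Note that

$$\kappa'(s)\ge\tfrac34L^{-1}e^{-s/L}\max\big(1,(L/s)^{1/4}\big).$$

By (3), $|\beta'(s)|\le C\kappa'(s)/L$ for $s$ outside $[L^{-10},L]$. Let $s_0$ and $s_1$ be the smallest and largest coordinates of $\mathbf x$. If $[s_0,s_1]$ misses $[L^{-10},L]$, then

$$|\Delta(\mathbf x)|\le m\int_{s_0}^{s_1}|\beta'|\le Cm\rho/L.$$

Suppose instead that it meets $[L^{-10},L]$ and that $\rho\le L^{-13}$. Since $\kappa'\ge c/L$ on $(0,2L]$, we get $s_1\le 2L$ and $s_1-s_0\le CL\rho$, and so $s_0\ge L^{-10}/2$. Taylor's formula at $\bar x$ gives

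$$|\Delta(\mathbf x)|\le m(s_1-s_0)^2\max_{[s_0,s_1]}|\beta''|\le CmL^{12}\rho^2\le Cm\rho/L.$$

The same applies to $\mathbf x'$. We may therefore assume that $\rho>L^{-13}$ and that some coordinate of $\mathbf x$ or $\mathbf x'$ is at most $L$.

Both $\beta(s)$ and $\kappa(s)$ are Lipschitz functions of $\sqrt s$, with absolute constants. By (2), each changes by at most $C\eta$ between $\bar x$ and $\bar x'$. Write

$$\langle f\rangle=\frac1m\sum_k\big(f(x_k)-f(x_k')\big).$$

Since $\eta=o(\rho/L)$, it remains to show that $|\langle\beta\rangle|\le C\rho/L$.

Put $v(s)=1-e^{-s/L}$. Let $[v_0,v_1]$ be the smallest interval containing all $v(x_k)$ and $v(x_k')$, and let $h=v_1-v_0$. Then $1-v_0\ge1/e$. The bound on $|\kappa(\bar x)-\kappa(\bar x')|$ gives

$$\rho\le v_1^{3/4}-v_0^{3/4}\le2\rho+C\eta\le3\rho.$$

Consequently

$$h\ge\rho^{4/3}\ge L^{-18},\qquad hv_1^{-1/4}\le4\rho.\tag{10}$$

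For $0\le\theta\le1$ we have $e^{-\theta s}=E(1-\theta)^Y$, where $Y$ is Poisson with mean $s$. The function $y\mapsto(1-\theta)^y$ is monotone with values in $[0,1]$, so (2) and summation by parts give

$$|\langle e^{-\theta s}\rangle|\le2\eta.\tag{11}$$

Let $F(v)=\beta(-\ln(1-v))$. By (7) and an integration by parts,

$$\beta(s)=LF(v(s))-Le^{-s/L}+e^{-s}+\int_{1/L}^1e^{-\theta s}\theta^{-2}d\theta.$$

Hence $|\langle\beta\rangle|\le L|\langle F\circ v\rangle|+4L\eta$. With $z=-\ln(1-v)$,

$$|F''(v)|=e^{2z}\big|E_1(z)-e^{-z}/z\big|\le\frac{e^z}z\le\frac1v+\frac1{1-v}.$$

The supremum in (9) is thus at most $h^2/v_1+h^2/(1-v_0)\le Ch^2/v_1$.

Take $d=\lfloor L/(10\ln(12/h))\rfloor$. By (10), $3\le d\le L$ for large $n$. Since $h\ln^2(12/h)\le Ch^{3/4}\le Cv_1^{3/4}$, the polynomial in (9) satisfies

$$\max_{[v_0,v_1]}|F-Q|\le\frac{Ch^2\ln^2(12/h)}{v_1L^2}\le\frac{Chv_1^{-1/4}}{L^2}\le\frac{C\rho}{L^2}.$$

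In particular $|Q|\le C$ on $[v_0,v_1]$. So $Q$ is a combination, with bounded coefficients, of the Chebyshev polynomials of degrees $i\le d$ in the variable $(2v-v_0-v_1)/h$.

The absolute values of the coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Substituting $v=1-e^{-s/L}$ therefore gives $Q(v(s))=\sum_{i\le d}c_ie^{-is/L}$, with

$$\sum_i|c_i|\le C(12/h)^d\le Cn^{1/10}.$$

By (11), $|\langle Q\circ v\rangle|\le Cn^{1/10}\eta$. Altogether,

$$|\langle\beta\rangle|\le C\rho/L+CL^2n^{-1/10}\le C\rho/L.\qquad\square$$

*Proof of Theorem 1.* For $I\in\mathscr D_J$ let $\Delta_I$ and $R_I$ be the values of $\Delta$ and $R$ at the true vector $(\lambda_k)_{k\in I}$. We first check that the true vectors fit.

For each integer $0\le z<2n$, Hoeffding's inequality shows that the first deviation in (2) exceeds $\eta$ with probability at most $2e^{-2L^2}$. On $\{M\le n\}$ it is at most $1/n$ for all $z\ge2n$, by Chebyshev's inequality. Chernoff's bound gives $P(|\sqrt{y_I}-\sqrt{\lambda_I}|>L)\le2e^{-L^2}$. So, with probability tending to one, the true vector fits in each of the first $n^2$ blocks.

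On that event the chosen vector has $R\le R_I$ in each of these blocks. Lemma 4 and (5) give

$$\sum_I|\hat\Delta_I-\Delta_I|\le\frac CL\sum_ImR_I\le\frac CL\int_0^\infty\kappa'(s)\big[W(s/\nu)+2m\big]ds.$$

By (1), for each $\varepsilon>0$ there is a $C_\varepsilon$ such that $W(t)\le\varepsilon t^{-1/2}|\ln t|^{3/2}+C_\varepsilon$ for all $t$. After the substitution $s=Lx$, the last bound is at most

$$\frac{C\varepsilon\sqrt n}{L^{3/2}}\int_0^\infty\frac{(L+|\ln x|)^{3/2}\,e^{-x}}{x^{1/2}(1-e^{-x})^{1/4}}\,dx+C(C_\varepsilon+m)\le C\varepsilon\sqrt n+o(\sqrt n).$$

In the remaining blocks $k>n^2$, so $\lambda_k\le1/n$ for large $n$. By (3) and (5), their $|\Delta_I|$ sum to at most

$$\int_0^{1/n}|\beta'(s)|\big[C(n/s)^{3/5}+2m\big]ds=O(n^{1/4}).$$

Hence $V=\sum_{I\in\mathscr D_J}\Delta_I+o_p(\sqrt n)$. Since $\sum_{k\le m}\beta(\lambda_k)=O(m)$, Lemma 3 gives $U+V=\sum_k\beta(\lambda_k)+o_p(\sqrt n)$. By Lemma 2,

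$$H_n^*=S_M+o_p(n^{-1/2}),\qquad\text{where }S_l=-\frac1l\sum_{i\le l}\ln p_{X_i}.$$

Given $M\in[1,n]$, the difference $S_M-S_n$ has mean zero and variance $\sigma^2(1/M-1/n)=o_p(1/n)$. Thus $H_n^*=S_n+o_p(n^{-1/2})$.

Finally, if $|\tilde H_n-S_n|>\varepsilon/\sqrt n$, then $|H_n^*-S_n|>\varepsilon/\sqrt n$ has conditional probability at least $1/2$ given the sample. Therefore $\tilde H_n=S_n+o_p(n^{-1/2})$, and the central limit theorem completes the proof. □

Let $\hat p_k$ be the relative frequency of letter $k$ in the whole sample, and let $\hat\sigma_n^2=\sum_k\hat p_k\ln^2\hat p_k-(\sum_k\hat p_k\ln\hat p_k)^2$.

**Corollary 1.** *If $E(\ln P_X)^2<\infty$ and (1) holds, then $\sqrt n(\tilde H_n-H)/\hat\sigma_n\xrightarrow{D}N(0,1)$.*

*Proof.* Let $Y$ be binomial with parameters $n-1$ and $p_k$. Since $\ln^2z\le z$ for $z\ge1$, and $E[np_k/(1+Y)]\le1$,

$$E(\hat p_k\ln^2\hat p_k)=p_kE\ln^2\frac n{1+Y}\le2p_k(\ln^2p_k+1).$$

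This bound is summable and free of $n$, and $-x\ln x\le x+x\ln^2x$. So the tails of both series in $\hat\sigma_n^2$ are small in mean, uniformly in $n$. Each term converges almost surely, and hence $\hat\sigma_n^2\xrightarrow{p}\sigma^2$. The claim follows from Theorem 1. □

Theorems 2 and 3 need two more lemmas. They use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). The priors are placed at infinitely many scales, so that an estimator fails under one fixed distribution.

**Lemma 5.** *For every large integer $d$ there are probability measures $\mu_d^+$ and $\mu_d^-$ on $[d^{-3},1]$ that have the same first $d$ moments and satisfy $\int x\ln x\,d(\mu_d^+-\mu_d^-)\ge1/(30d^2)$.*

*Proof.* Let $x=(1-\cos\theta)/2$. From $\ln x=-2\ln2-2\sum_{j\ge1}j^{-1}\cos j\theta$, the coefficient of $\cos j\theta$ in $x\ln x$ is $1/(j^3-j)$ for $j\ge2$.

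Let $\Phi(\theta)=\sum_{|l|<d}(1-|l|/d)\cos l\theta\ge0$ be Fejér's kernel. Give $\theta$ the two densities $\Phi(\theta)(1\pm\cos2d\theta)/(2\pi)$ on $[-\pi,\pi]$. Their difference is

$$\frac1\pi\sum_{|l|<d}(1-|l|/d)\cos\big((2d+l)\theta\big).$$

All frequencies here lie strictly between $d$ and $3d$. So the first $d$ moments of $x$ agree, and the two means of $x\ln x$ differ by at least $d/(3d)^3$. Replacing $x$ by $x+d^{-3}(1-x)$ preserves the equality of moments and changes $x\ln x$ by $O(d^{-3}\ln d)$. □

**Lemma 6.** *Let $1\le w_j\le k_j/2$ be integers and let $0<t_j\to0$. Suppose that $k_jt_j\ln^2t_j\to0$ and that $A_j=w_j^2t_j/\ln^3(1/t_j)$ is bounded away from zero. After passing to a subsequence and putting $k_0=1$, the following holds. For every estimator $T_n$ there is a distribution with $E(\ln P_X)^2<\infty$, $p_1\ge1/2$ and*

$$\begin{aligned}p_k&=t_j&&\text{for }k_{j-1}<k\le k_j-w_j,\\t_{j+1}<p_k&\le t_j&&\text{for }k_j-w_j<k\le k_j,\end{aligned}\tag{12}$$

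*under which $\sqrt n(T_n-H)$ does not converge in distribution. If $A_j\to\infty$, there is such a distribution under which it is not bounded in probability.*

*Proof.* Let $d_j=\lceil\ln(1/t_j)\rceil$. Replacing $w_j$ by $\min(w_j,\lfloor d_j^2t_j^{-1/2}\rfloor)$ preserves the hypotheses on $A_j$, so we may assume that $w_jt_jd_j^3\to0$. Pass to a subsequence on which every $d_j$ is large and

$$k_j>2k_{j-1},\qquad t_{j+1}<t_jd_j^{-3},\qquad\sum_jk_jt_j\ln^2t_j\le1/2.$$

Call the letters $k_j-w_j<k\le k_j$ the $j$th *window*. Draw independent fair signs $\xi_j$. Given the signs, draw the ratios $p_k/t_j$ in the $j$th window from $\mu_{d_j}^{\xi_j}$, all independently. Define the other $p_k$, $k\ge2$, by (12), and give the remaining mass to letter 1. Every realization has the required form.

Let $n_j=\lfloor d_j/(40t_j)\rfloor$. Fix $j$ and condition on all other windows. Let $p_1^0$ be the conditional mean of $p_1$, which is the same for both values of $\xi_j$. Then $E(p_1-p_1^0)^2\le w_jt_j^2$. Given $\xi_j$, the contribution of the window to $H$ has variance at most $w_jt_j^2d_j^2$. Both bounds are $o(1/n_j)$. Hence

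$$\sqrt{n_j}\,H=G_j-\xi_j\delta_j/2+o_p(1),$$

where $G_j$ depends only on the other windows and, by Lemma 5,

$$\delta_j=\sqrt{n_j}\,w_jt_j\int x\ln x\,d(\mu_{d_j}^+-\mu_{d_j}^-)\ge c\sqrt{A_j}.$$

Next we show that the sample does not reveal $\xi_j$. Take a sample of Poisson size with mean $2n_j$. Except on an event of vanishing probability, a sample of size $n_j$ can be generated from its counts by random ordering. The total variation distance between Poisson laws with means $x$ and $x'$ is at most $|\sqrt x-\sqrt{x'}|$. So replacing the mean $2n_jp_1$ of the first count by $2n_jp_1^0$ changes the law of the counts by at most $C(n_jw_jt_j^2)^{1/2}\to0$.

After this replacement, the counts outside the window are independent of $\xi_j$ and of the counts inside. Given $\xi_j$, the latter are iid Poisson mixtures with intensities at most $d_j/20$. Expand $e^{-x}x^y/y!$ in powers of $x$ and cancel the first $d_j$ moments. The distance between the two mixtures is then at most

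$$\sum_{l>d_j}\frac{(d_j/10)^l}{l!}\le\sum_{l>d_j}(e/10)^l\le t_j.$$

For the whole window it is at most $w_jt_j\to0$. Therefore

$$Z_j:=\sqrt{n_j}(T_{n_j}-H)=Y_j+\xi_j\delta_j/2+o_p(1),\tag{13}$$

where the laws of $Y_j=\sqrt{n_j}\,T_{n_j}-G_j$ given $\xi_j=1$ and given $\xi_j=-1$ differ by $o(1)$ in total variation.

Suppose that $Z_j$ converges in distribution under every realization $p$, with limiting characteristic function $\varphi(p,s)$. Then $\varphi(s)=E\varphi(p,s)$ is continuous and $\varphi(0)=1$. The signs are orthonormal, so $E[\xi_j\varphi(p,s)]\to0$ by Bessel's inequality. By dominated convergence,

$$E(e^{isZ_j}\mid\xi_j=\pm1)=E\big[(1\pm\xi_j)e^{isZ_j}\big]\to\varphi(s).$$

Together with (13) this gives $(1-e^{is\delta_j})\varphi(s)\to0$. So $\cos s\delta_j\to1$ for all $s$ in some interval $[0,s_0]$. Integrating gives $\sin(s_0\delta_j)/(s_0\delta_j)\to1$. This forces $\delta_j\to0$, a contradiction.

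Finally, suppose that $A_j\to\infty$ and that $Z_j$ is bounded in probability under every realization. By dominated convergence it is also bounded in probability under the mixture. By (13), $Y_j$ then lies within $O_p(1)$ of $-\delta_j/2$ given $\xi_j=1$, and of $\delta_j/2$ given $\xi_j=-1$. Since $\delta_j\to\infty$, this contradicts the closeness of its two conditional laws. □

*Proof of Theorem 2.* Let $\{p_k\}$ be $w$-sorted, and write $a=a(t)$ and $b=b(t)$. If $W(t)>0$, then $a<b$ and $r(b)<r(a)$, which gives $W(t)\le2w(b)$. Also $t<p_b$, and $b\to\infty$ as $t\to0$. Consequently (1) holds whenever

$$p_k=O(1/k)\quad\text{and}\quad w(k)^2p_k=o(\ln^3k).\tag{14}$$

If $w(k)=O(\sqrt k\ln^{5/2}k)$, then $r(k)\sim k$. Relation (6) needs only $E(\ln P_X)^2<\infty$, and at $t=p_k/2$ it gives $r(k)p_k\ln^2p_k\to0$. Thus $p_k=o(k^{-1}\ln^{-2}k)$, so (14) holds and Theorem 1 applies.

Otherwise, choose $l_j\to\infty$ with $w(l_j)/(\sqrt{l_j}\ln^{5/2}l_j)\to\infty$, and put

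$$w_j=\big\lfloor\min\big(w(l_j),\sqrt{l_j}\ln^3l_j\big)\big\rfloor,\qquad K_j=\frac{w_j}{\sqrt{l_j}\ln^{5/2}l_j},$$

$$k_j=l_j+w_j,\qquad t_j=\frac1{K_jl_j\ln^2l_j}.$$

Then $K_j\to\infty$ and $\ln(1/t_j)\sim\ln l_j$. So $k_jt_j\ln^2t_j\sim1/K_j$ and $A_j\sim K_j$, and Lemma 6 applies. A distribution of the form (12) is sorted by permuting letters within the windows, and $w(k)\ge w_j$ on the $j$th window. It therefore belongs to $\mathscr P_w$. □

*Proof of Theorem 3.* The sequence $q_k\ln^2q_k$ is summable and eventually nonincreasing, so $kq_k\ln^2q_k\to0$. Every member of $\mathscr P_{w,q}$ has $E(\ln P_X)^2<\infty$ and $p_k=O(1/k)$. The first claim follows from (14) and Theorem 1.

Otherwise $w(k_j)^2q_{k_j}\ge c\ln^3k_j$ along some sequence $k_j\to\infty$. Put

$$t_j=q_{k_j},\qquad w_j=\big\lfloor\min\big(w(\lceil k_j/2\rceil),k_j/2\big)\big\rfloor.$$

The assumptions on $w$ give $w_j\ge cw(k_j)$ and $t_j\ge ck_j^{-2}$. So $A_j$ is bounded away from zero, and Lemma 6 applies. The resulting distribution is $w$-sorted as before, and $p_k\le t_j\le q_k$ for $k_{j-1}<k\le k_j$. □

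**Example 1.** *If $\{p_k\}$ is nonincreasing, then $\tilde H_n$ obeys the normal law as soon as $\sigma^2<\infty$.*

Here $W\equiv0$. This covers $p_k=Ck^{-\alpha}$ for every $\alpha>1$, and even $p_k=C/(k\ln^\alpha(k+1))$ for $\alpha>3$. In particular it covers the tails that fail the condition of Zhang and Zhang (2012) in their Examples 1 and 4.

**Example 2.** *Let $0\le\gamma\le1$ and $\alpha>1$. Some estimator obeys the normal law under all $k^\gamma$-sorted distributions with $p_k=O(k^{-\alpha})$ if and only if $\alpha\ge2\gamma$.*

This is Theorem 3 with $w(k)^2q_k=k^{2\gamma-\alpha}$.

**Example 3.** *If $p_k=o(k^{-2}\ln^3k)$, then $\tilde H_n$ obeys the normal law whatever the ranks of the letters. No estimator obeys it under all distributions with $p_k=O(k^{-2}\ln^3k)$.*

With $b=b(t)$ we have $W(t)\le b$, and $b\le1/t$ for small $t$. So $tW(t)^2\le p_bb^2=o(\ln^3(1/t))$, and Theorem 1 applies. The second statement is Theorem 3 with $w(k)=k$ and $q_k=k^{-2}\ln^3k$ for large $k$.

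## III. Remarks

The exponent $5/2$ can be read off the proofs. The hardest letters have probability about $t=(\ln n)/n$, and each unsorted letter at that level costs about $1/(n\ln n)$ in accuracy. The normal law can therefore absorb fewer than about $\sqrt n\ln n$ of them. Finiteness of $\sigma^2$ lets such letters occur as late as rank $k\approx1/(t\ln^2t)\approx n/\ln^3n$, and there $\sqrt n\ln n\approx\sqrt k\,\ln^{5/2}k$.

The optimization in $V$ is needed only for the last factor $\ln^{3/2}k$. Take $J=0$ and $m=1$, so that $V=0$ and $H_n^*$ is an explicit formula. The conclusion of Theorem 1 then holds if (1) is strengthened to $tW(t)^2\to0$, which covers $\mathscr P_w$ for $w(k)=O(\sqrt k\ln k)$. Only the proof of Lemma 3 changes. The variance of $U$ is $o(n)$ by dominated convergence, because $u_2(y)\to0$ as $y\to\infty$. In (8) one uses $W(t)\le\varepsilon t^{-1/2}+C_\varepsilon$, and bounds $\min(1,z_j^{3/4})$ by 1 on a fixed number of initial levels.

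The normal laws above hold for each fixed distribution, and no uniformity over the classes is claimed. They also depend on the list. If the list is unrelated to the probabilities, (1) may fail even for a thin tail, where the plug-in estimator remains normal. The $w$-sorted model bounds the displacement of every letter. The threshold for lists in which a few letters may be misplaced arbitrarily is not determined here.
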